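\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mr}{\mathcal{M}_{\le r}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
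\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal First-Order Rate on Low-Rank Matrix Varieties\\
for Smooth Convex Functions with a Low-Rank Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a smooth convex function can be minimized by a
method that evaluates it only on the variety of matrices of rank at most $r$.
The function has an $L$-Lipschitz gradient and an unconstrained minimizer of rank
at most $s\le r$ and Frobenius norm at most $R$. We prove that the best error of a
deterministic first-order method with $k$ queries and an output on the variety,
in the worst case over the function and the matrix size, is
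\[
\Theta\Big(LR^2\Big(\frac1{k^2}+\frac{s^2}{rs+\log k}\Big)\Big)
\]
for all $k$, $r$ and $s$. Thus acceleration lasts for about $\sqrt{r/s}$ steps and
is followed by a plateau of exponential length. When $k\gg\sqrt{r/s}$ and
$\log k\ll rs$, the error is $(1+o(1))LR^2s/(8r)$. The rank-dependent lower bound
also holds for randomized methods with derivatives of every order. For
$k\le e^{rs}$ the optimal order is attained by a simple accelerated algorithm that
needs only Riemannian gradients. The exact constant and the rate for larger $k$ are
attained with Euclidean gradients; only oracle calls are counted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in machine learning ask for a matrix of low rank. Riemannian
optimization treats the rank bound as the search space, so that the objective is
only ever evaluated at matrices with a short factorization
\cite{AMS,Vandereycken,SU}. In Euclidean space, the accelerated gradient method
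minimizes smooth convex functions at the optimal rate $\mathcal O(1/k^2)$
\cite{NY,Nesterov,BT}. It is natural to ask whether one can have low-rank iterates
and this rate together.

Chen, Sun, Gao and Hu \cite{CSGH} proposed such a method, the fast optimization
algorithm (FOA), and applied it on the variety $\Mr$ of matrices of rank at most
$r$. For the starting point $\mathbf 0$, their Theorem~1 states an error bound
$\mathcal O(L\|\bX_*\|_F^2/k^2)$, which involves neither $r$ nor the matrix size.
Their first two assumptions say that the objective is the sum of a smooth convex
function and a convex function on the ambient space. The third is a convexity
inequality for the lifting operator. It is not verified for the low-rank
objectives to which the algorithm is applied. We ask what rate the ambient
assumptions alone permit, for FOA or any other method on $\Mr$. We take the
favourable case in which there is no non-smooth term and an unconstrained
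minimizer already lies on the variety.

Later work on Riemannian proximal gradient methods uses convexity along
retractions \cite{HW}. Lower bounds are known for geodesically convex functions on
negatively curved manifolds \cite{HM,CB,Criscitiello}. These results do not apply
to the restriction of a convex function to $\Mr$. On the variety itself, Levin
\emph{et al.} \cite{LKB} showed that a standard descent method can converge to a
non-stationary point, and gave a method that avoids this.

The closest upper bounds come from greedy methods. Suppose that the minimizer has
rank at most $s$ and norm at most $R$. The method of Shalev-Shwartz \emph{et al.}
\cite{SGS} and the Frank--Wolfe method \cite{Jaggi} reach the error
$\mathcal O(LR^2s/r)$ after $r$ rank-one steps. Jaggi \cite{Jaggi} also proved a
lower bound of order $1/r$, using an instance in which no matrix of rank $r$ is a
better solution. That argument gives nothing when a minimizer has low rank.

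Faster rates are known under additional assumptions. With strong convexity or a
related condition, linear convergence can be obtained by thresholding
\cite{JTK,KK,LB} or by low-rank updates \cite{AHHL,AS,Garber25}. The lower bounds
of Liu and Barber \cite{LB} and of Axiotis and Sviridenko \cite{AS} concern
thresholding iterations and do not cover arbitrary methods. Garber \cite{Garber19}
showed that accelerated methods over a nuclear norm ball need only low-rank
projections when they start close enough to a solution. To our knowledge, the
minimax rate for smooth convex functions with low-rank queries has not been
determined in the literature.

The contributions of this paper, all for smooth convex functions with an
unconstrained minimizer of rank at most $s\le r$, are the following.
\begin{enumerate}
\item We prove that every method on $\Mr$, even a randomized one of any order,
needs $\exp(\Omega(\varepsilon^2rs))$ queries in the worst case to get below the
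error $(1-\varepsilon)LR^2s/(8r)$.
\item We give an algorithm with error $\mathcal O(LR^2(1/k^2+s/r))$ that uses the
same Riemannian gradient as FOA. It reaches the accuracy of the greedy methods in
$\mathcal O(\sqrt{r/s})$ steps instead of $r$. With Euclidean gradients, we reach
$(1+\varepsilon)LR^2s/(8r)$ in $\mathcal O(\varepsilon^{-3}\sqrt{r/s})$ queries.
\item We show that Euclidean gradients at $k$ matrices of rank at most $s$ suffice
for the error $\mathcal O(LR^2s^2/\log k)$, whatever the matrix size. Together with
the classical $1/k^2$ lower bound, this determines the deterministic minimax rate
for all $k$, $r$ and $s$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:rate} defines the
model and states the optimal rate and the lower bound. Section~\ref{sec:alg}
presents the three algorithms. Section~\ref{sec:example} shows by an example that
FOA does not attain the optimal rate, and Section~\ref{sec:concl} concludes. The
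proofs are in Appendix~A.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}

Matrices and vectors are set in boldface. We write
$\ip{\bA}{\bB}=\tr(\bA^{\mathrm T}\bB)$, and $\|\cdot\|$, $\|\cdot\|_2$,
$\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The singular values
are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. The orthogonal projector
onto a subspace $\cU$ is $\mathrm P_{\cU}$, and
$\mathrm P_{\cU}^\perp=\bI-\mathrm P_{\cU}$. The Euclidean projection onto a closed
convex set $\cK$ is $\Pi_{\cK}$. Logarithms are natural, and $A_j=j(j+1)/2$.

\subsection{Varieties of Low-rank Matrices}

Let $\Mr=\{\bX\in\R^{m\times n}:\rank\bX\le r\}$. We denote by $H_p(\bM)$ a best
approximation of $\bM$ of rank at most $p$, obtained by truncating an SVD. For
$p\ge1$,
\begin{equation}\label{eq:tail}
\|\bM-H_p(\bM)\|_2\le\min\Big\{\frac{\|H_p(\bM)\|}{\sqrt p},\frac{\|\bM\|_*}{p}\Big\},
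\qquad
\|\bM-H_p(\bM)\|^2\le\frac{\|\bM\|_*^2}{4p}.
\end{equation}
The first bound follows from $\sigma_{p+1}\le\sigma_p\le\dots\le\sigma_1$. The
second follows from $\sum_{i>p}\sigma_i^2\le\sigma_p(\|\bM\|_*-p\sigma_p)$.

Let $\bX\in\Mr$ have column space $\cU$ and row space $\cV$, and let
$\bG=\nabla f(\bX)$. As in \cite{SU,CSGH}, the \emph{Riemannian gradient} is a
projection of $\bG$ onto the tangent cone of $\Mr$ at $\bX$:
\begin{equation}\label{eq:grad}
\grad f(\bX)=\mathrm P_{\cU}\bG+\mathrm P_{\cU}^\perp\bG\mathrm P_{\cV}
+H_{r-\rank\bX}\big(\mathrm P_{\cU}^\perp\bG\mathrm P_{\cV}^\perp\big).
\end{equation}

\section{The Optimal Rate on Low-rank Matrix Varieties}\label{sec:rate}

We study the model
\begin{equation}\label{eq:P}
\min_{\bX\in\Mr}f(\bX)
\end{equation}
under two standing assumptions, where $1\le s\le r$ and $L,R>0$.
\begin{enumerate}
\item $f:\R^{m\times n}\to\R$ is convex and $\nabla f$ is $L$-Lipschitz.
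\item $f$ has a minimizer $\bX_*$ over $\R^{m\times n}$ with $\rank\bX_*\le s$ and
$\|\bX_*\|\le R$.
\end{enumerate}
In particular $\bX_*$ solves \eqref{eq:P}, and it belongs to the convex set
\[
\cK=\{\bM:\|\bM\|_*\le\sqrt s\,R\}.
\]
Put $\Delta(\bX)=f(\bX)-f(\bX_*)$. Since $\nabla f(\bX_*)=\mathbf 0$, the standard
inequalities for smooth convex functions give, with $\bG=\nabla f(\bX)$,
\begin{equation}\label{eq:basic}
\frac{\|\bG\|^2}{2L}\le\Delta(\bX)\le\ip{\bG}{\bX-\bX_*}-\frac{\|\bG\|^2}{2L}.
\end{equation}

A \emph{method on $\Mr$ with $k$ queries} knows $m,n,L,R,r,s,k$. It chooses at most
$k$ points of $\Mr$ adaptively, receives an oracle answer at each, and outputs a
point $\widehat\bX\in\Mr$. Its other computations are not restricted. Unless we say
otherwise, the answer at $\bX$ is $(f(\bX),\nabla f(\bX))$. This determines
\eqref{eq:grad}, so the model includes Riemannian first-order methods, and also
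methods that increase the rank in stages up to $r$. Define
\[
\mathcal E(k,r,s)=\sup_{m,n}\ \inf_{\text{deterministic methods}}\ \sup_f\
\Delta(\widehat\bX),
\]
where $f$ ranges over the functions satisfying Assumptions 1 and 2. Our main
result is as follows.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $1\le s\le r$,
\[
c\,LR^2\Big(\frac1{k^2}+\frac{s^2}{rs+\log k}\Big)\le\mathcal E(k,r,s)\le
C\,LR^2\Big(\frac1{k^2}+\frac{s^2}{rs+\log k}\Big).
\]
Moreover, along any sequence of parameters with $k^2s/r\to\infty$ and
$(\log k)/(rs)\to0$,
\[
\mathcal E(k,r,s)=(1+o(1))\,\frac{LR^2s}{8r}.
\]
\end{theorem}

There are therefore three regimes.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
number of queries & $k\le\sqrt{r/s}$ & $\sqrt{r/s}\le k\le e^{rs}$ & $k\ge e^{rs}$\\
\hline
order of $\mathcal E/(LR^2)$ & $1/k^2$ & $s/r$ & $s^2/\log k$\\
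\hline
\end{tabular}
\end{center}
For fixed $r$ and $s$, no polynomial rate in $k$ holds uniformly in the matrix
size. The rank-dependent part of the lower bound comes from the next theorem.

\begin{theorem}\label{thm:lower}
Let $1\le s\le r$, $0<\varepsilon<1$ and $m=n=2r$. Consider a possibly randomized
method on $\Mr$ with $k$ queries, whose oracle returns the value and all Euclidean
derivatives of $f$. There is a $C^\infty$ function $f$ satisfying Assumptions 1 and
2 such that
\[
\Pr\Big[\Delta(\widehat\bX)\ge(1-\varepsilon)\frac{LR^2s}{8r}\Big]
\ge1-(k+1)\exp\Big(-\frac{\varepsilon^2rs}{128}\Big).
\]
\end{theorem}

The construction starts from a function whose minimizer is the identity matrix of
size $2r$. Its gradient is large at every point of $\Mr$. This leaves room to plant
a random minimizer of rank $s$ while changing the function near any given point of
$\Mr$ only with exponentially small probability. We plant it by taking a maximum
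of conjugate functions, an idea from smooth convex interpolation \cite{THG}.

These functions satisfy the first two assumptions of \cite{CSGH}, with zero
non-smooth term. Hence the third assumption cannot be dropped from the
$\mathcal O(1/k^2)$ bound on $\Mr$, however the algorithm is modified within this
model. We make no claim about functions that satisfy that assumption.

\section{Algorithms Attaining the Optimal Rate}\label{sec:alg}

The algorithms are written for $L=R=1$. The general case follows by applying them
to $\bX\mapsto f(R\bX)/(LR^2)$. The theorems are stated for general $L$ and $R$.

\subsection{Acceleration with Riemannian Gradients}

Algorithm~\ref{alg:one} is Nesterov's method in the form of linear coupling
\cite{Nesterov,AO}, with a truncated gradient. It spends the rank budget evenly
over the steps, so the iterates never have to be retracted. The projection onto
$\cK$ controls the effect of the discarded part of the gradient.

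\begin{algorithm}[ht]
\caption{Accelerated method with a rank budget}\label{alg:one}
\begin{algorithmic}[1]
\STATE If $r<3$, output $\mathbf 0$. Otherwise set $N=\min\{k,\lfloor r/3\rfloor\}$,
$p=\lfloor r/(3N)\rfloor$, $\bX_0=\bZ_0=\mathbf 0$.
\FOR{$j=1,\dots,N$}
\STATE $\bY_j=(A_{j-1}\bX_{j-1}+j\bZ_{j-1})/A_j$. Let $\cU,\cV$ be its column and row
spaces.
\STATE With $\boldsymbol\xi=\grad f(\bY_j)$, set
$\bD_j=H_p(\mathrm P_{\cU}\boldsymbol\xi)
+H_p(\mathrm P_{\cU}^\perp\boldsymbol\xi\mathrm P_{\cV})
+H_p(\mathrm P_{\cU}^\perp\boldsymbol\xi\mathrm P_{\cV}^\perp)$.
\STATE $\bX_j=\bY_j-\bD_j$ and $\bZ_j=\Pi_{\cK}(\bZ_{j-1}-\frac j4\bD_j)$.
\ENDFOR
\STATE Output $\bX_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Under Assumptions 1 and 2, all iterates of Algorithm~\ref{alg:one} lie in $\Mr$.
It uses at most $k$ Riemannian gradients, and its output satisfies
\[
\Delta(\widehat\bX)\le LR^2\Big(\frac4{k^2}+\frac{300\,s}{r}\Big).
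\]
\end{theorem}

\subsection{Acceleration up to the Exact Constant}

The constant $1/8$ has a simple source. For $\bM\in\cK$ and
$\bG=\nabla f(H_r(\bM))$, inequalities \eqref{eq:tail} and \eqref{eq:basic} give
\[
\Delta(H_r(\bM))\le\ip{\bG}{\bM-\bX_*}+\frac{s}{8r}.
\]
The first term can be made small on average by moving $\bM$ within $\cK$. The
difficulty is to do this in $\mathcal O(\sqrt{r/s})$ queries, because almost all of
the rank is needed for $H_r(\bM)$ and little is left for momentum.

Algorithm~\ref{alg:two} runs short accelerated phases that use a small fraction of
the rank. After each phase it updates $\bM$ by a mirror descent step \cite{NY}. Its
parameters are $\delta\in(0,1/2)$ and positive integers $J,p,N$, with $q=pJ$ and
$r_0=r-4q\ge1$. The mirror map is
\begin{equation}\label{eq:psi}
\psi(\bM)=\frac{2\|\bM\|^2}{\delta A_J}+h(\bM),\qquad
h(\bM)=\max_{\|\bZ\|_2\le b}\big\{\ip{\bZ}{\bM}-\delta\|\bZ\|^2\big\},\qquad
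b=\frac{33\sqrt s}{\delta q}.
\end{equation}
It is differentiable and strongly convex. We write
$\cB(\bM',\bM)=\psi(\bM')-\psi(\bM)-\ip{\nabla\psi(\bM)}{\bM'-\bM}$. The quadratic
term of $\psi$ handles the part of the gradient used within a phase, and $h$
handles the rest.

\begin{algorithm}[ht]
\caption{Accelerated phases inside mirror descent}\label{alg:two}
\begin{algorithmic}[1]
\STATE Set $\bM_1=\mathbf 0$.
\FOR{$i=1,\dots,N$}
\STATE $\bX_0=\bW_0=H_{r_0}(\bM_i)$. Let $\cU_0,\cV_0$ be the column and row spaces
of $H_q(\bM_i)$.
\FOR{$j=1,\dots,J$}
\STATE $\bY_j=(\delta A_{j-1}\bX_{j-1}+j\bW_{j-1})/(\delta A_{j-1}+j)$ and
$\bG_j=\nabla f(\bY_j)$.
\STATE $\bN_j=\mathrm P_{\cU_{j-1}}^\perp\bG_j\mathrm P_{\cV_{j-1}}^\perp$,\quad
$\bE_j=\bN_j-H_p(\bN_j)$,\quad $\bD_j=\bG_j-\bE_j$.
\STATE Obtain $\cU_j,\cV_j$ by adding the column and row spaces of $H_p(\bN_j)$ to
$\cU_{j-1},\cV_{j-1}$.
\STATE $\bX_j=\bY_j-\bD_j$ and $\bW_j=\bW_{j-1}-\frac{\delta j}{4}\bD_j$.
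\ENDFOR
\STATE $\bar\bD=\sum_jj\bD_j/A_J$ and $\bar\bE=\sum_jj\bE_j/A_J$.
\STATE Set $\bE'=\bar\bE$ if $\|\bar\bE\|_2\le32\sqrt s/(\delta q)$, and
$\bE'=\mathbf 0$ otherwise.
\STATE $\bM_{i+1}=\argmin_{\bM\in\cK}\{\ip{\bar\bD+\bE'}{\bM}+\cB(\bM,\bM_i)\}$.
\ENDFOR
\STATE Output the queried point with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Under Assumptions 1 and 2, for every $0<\varepsilon\le1$ there is a deterministic
method on $\Mr$ that uses $\mathcal O(\varepsilon^{-3}\sqrt{r/s})$ values and
Euclidean gradients and achieves
\[
\Delta(\widehat\bX)\le(1+\varepsilon)\frac{LR^2s}{8r}.
\]
\end{theorem}

The method is Algorithm~\ref{alg:two} when $\sqrt{r/s}\ge160/\varepsilon$. In the
remaining case a projected gradient iteration on $\bM$ is enough.

\subsection{Beyond the Plateau}

For very large $k$ we search over factorizations. Fix $k\ge22$ and put
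\[
\beta=\log(k/8)\ge1,\qquad \gamma=2\sqrt s/\beta,\qquad \tau=s\sqrt{2/\beta}.
\]
We regard $\bw=(\bA,\bB)\in\R^{m\times s}\times\R^{n\times s}$ as a Euclidean vector
and set $\Phi(\bw)=\gamma\bA\bB^{\mathrm T}$.

Algorithm~\ref{alg:three} keeps a probability measure on the factorizations that
have not been excluded. It reweights this measure so that the mean of $\Phi$ is
close to a matrix of rank at most $s$, and queries that matrix. Reweighting towards
a mean of nearly rank one was used by Barak \emph{et al.} \cite{BKS}, and
exponential tilts with small covariance were used by Eldan \cite{Eldan}. We combine
these ideas with a Gaussian potential that increases by an absolute constant at
every cut, which removes the dependence on $m$ and $n$. The algorithm serves to
bound the number of queries, and we do not claim that it is computationally
efficient.

\begin{algorithm}[ht]
\caption{Cutting method with queries of rank at most $s$}\label{alg:three}
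\begin{algorithmic}[1]
\STATE Set $\cS_1=\{\bw:\|\bw\|^2\le\beta\}$.
\FOR{$j=1,\dots,k$}
\STATE Let $\pi_j$ minimize $\iint e^{\ip{\bw}{\bw'}}d\pi(\bw)\,d\pi(\bw')$ over
probability measures $\pi$ on $\cS_j$.
\STATE Let $\bt_j$ maximize $\log\int e^{\ip{\bt}{\bw}}d\pi_j(\bw)-\frac12\|\bt\|^2$.
\STATE Query $\bX_j=\Phi(\bt_j)$ and let $\bG_j=\nabla f(\bX_j)$. Leave the loop if
$\bG_j=\mathbf 0$.
\STATE Set $\ell_j(\bw)=\ip{\bG_j/\|\bG_j\|}{\bX_j-\Phi(\bw)}-2\tau$.
\STATE Set $\cS_{j+1}=\{\bw\in\cS_j:\ell_j(\bw)\ge0\}$. Leave the loop if it is empty.
\ENDFOR
\STATE Output the queried point with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

The measure $\pi_j$ and the point $\bt_j$ exist because $\cS_j$ is compact.

\begin{theorem}\label{thm:three}
Under Assumptions 1 and 2 and for $k\ge22$, Algorithm~\ref{alg:three} uses at most
$k$ values and Euclidean gradients, all at matrices of rank at most $s$, and
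achieves
\[
\Delta(\widehat\bX)\le\frac{4LR^2s^2}{\log(k/8)}.
\]
\end{theorem}

\section{An Example and Its Analysis}\label{sec:example}

We now compare FOA with the optimal rate. Let $2\le s\le r$ and $m=n=r+s-1$. Split
the indices into three sets of sizes $1$, $r-1$ and $s-1$. Let $\bC_1,\bC_2,\bC_3$
be the corresponding diagonal projectors, scaled to have Frobenius norm one. Put
\[
f(\bX)=\frac14\big(\ip{\bC_1+\bC_2}{\bX}-1\big)^2
+\frac\mu2\big(\ip{\bC_3}{\bX}-1\big)^2,\qquad
\mu=\frac13\sqrt{\frac{s-1}{r-1}}.
\]
Assumptions 1 and 2 hold with $L=1$, $\bX_*=\bC_1+\bC_3$ and $R^2=2$.

Run FOA \cite[Algorithm 1]{CSGH} on $\Mr$ from $\mathbf 0$, with initial step size
$1/L=1$. We have $-\nabla f(\mathbf 0)=\frac12(\bC_1+\bC_2)+\mu\bC_3$, and the $r$
largest singular values are those of the first term. The line search accepts the
step to $\bX_1=\frac12(\bC_1+\bC_2)$. This matrix has rank $r$ and
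$\nabla f(\bX_1)=-\mu\bC_3$, so $\grad f(\bX_1)=\mathbf 0$. The first momentum
coefficient of FOA is zero. Hence all later iterates equal $\bX_1$, and
\[
\Delta(\bX_k)=\frac\mu2=\frac{LR^2}{12}\sqrt{\frac{s-1}{r-1}}\qquad(k\ge1).
\]
With the same Riemannian gradients, Algorithm~\ref{alg:one} reaches
$\mathcal O(LR^2s/r)$ on every admissible function. The worst-case error of FOA, run
in this way, can thus be improved by a factor of order at least $\sqrt{r/s}$.

\section{Conclusions}\label{sec:concl}

We have determined the minimax rate of deterministic first-order methods on $\Mr$,
uniformly in the matrix size, for smooth convex functions with an unconstrained
minimizer of rank at most $s$. The rate $\mathcal O(1/k^2)$ is attainable down to an
error of order $LR^2s/r$. Improving on $LR^2s/(8r)$ by a fixed factor takes
$\exp(\Omega(rs))$ queries in the worst case, and the subsequent decay is
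logarithmic. The lower bounds apply to any composite model that allows a zero
non-smooth term. The upper bounds are proved only for smooth objectives. We also
leave open whether Theorems~\ref{thm:two} and~\ref{thm:three} hold with Riemannian
gradients in place of Euclidean ones.

\section*{Appendix A}

We prove Theorems~\ref{thm:lower}--\ref{thm:three} in turn, each after the lemmas it
needs, and then deduce Theorem~\ref{thm:main}.

\subsection*{A.1\quad The Lower Bound}

Let $d=2r$. Let $\bP$ be the orthogonal projector onto a uniformly random
$s$-dimensional subspace of $\R^d$, and put $\bX_{\bP}=(d/s)\bP$. This matrix has
rank $s$, mean $\bI$, and squared norm $4r^2/s$.

\begin{lemma}\label{lem:conc}
Let $\bG\in\R^{d\times d}$ and $\nu>0$ be fixed, with $\nu\|\bG\|_2\le1$. Then
\[
\Pr\big[\ip{\bG}{\bX_{\bP}-\bI}>\nu\|\bG\|^2\big]\le\exp(-\nu^2s\|\bG\|^2/8).
\]
\end{lemma}

\begin{proof}
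Realize $\bP$ as the projector onto the column space of a $d\times s$ standard
Gaussian matrix $\bZ$. By orthogonal invariance, $\Ex[\bZ\bZ^{\mathrm T}\mid\bP]$ is
a constant multiple of $\bP$. Taking traces shows that it equals $d\bP$. Hence
\[
\ip{\bG}{\bX_{\bP}-\bI}=\Ex[\Xi\mid\bP],\qquad
\Xi=\ip{\bG}{\bZ\bZ^{\mathrm T}/s-\bI}.
\]
Let $g_1,\dots,g_d$ be the eigenvalues of $(\bG+\bG^{\mathrm T})/2$, so that
$|g_j|\le\|\bG\|_2$ and $\sum_jg_j^2\le\|\bG\|^2$. Then $\Xi$ has the law of
$\sum_{i\le s,\,j\le d}(g_j/s)(z_{ij}^2-1)$ with independent standard normal
$z_{ij}$. For $|x|\le1/4$,
\[
\log\Ex e^{x(z_{ij}^2-1)}=-x-\tfrac12\log(1-2x)\le2x^2 .
\]
Take $\lambda=\nu s/4$. By Jensen's inequality,
$\Ex e^{\lambda\ip{\bG}{\bX_{\bP}-\bI}}\le\Ex e^{\lambda\Xi}\le
e^{2\lambda^2\|\bG\|^2/s}$. Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $0<\varepsilon<1$ and $a=1-\varepsilon$. There are convex $C^\infty$ functions
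$f_0$ and $f_{\bP}$ on $\R^{d\times d}$, with $1$-Lipschitz gradients and with $f_0$
independent of $\bP$, such that:
\begin{enumerate}
\item[(i)] $\bX_{\bP}$ minimizes $f_{\bP}$, and $f_{\bP}(\bX_{\bP})\le0$;
\item[(ii)] $f_0\ge ar/2$ on $\Mr$;
\item[(iii)] for each fixed $\bX\in\Mr$, with probability at least
$1-e^{-\varepsilon^2rs/128}$ the functions $f_{\bP}$ and $f_0$ agree on a
neighbourhood of $\bX$ in $\R^{d\times d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_0=\varepsilon ar/8$ and
\[
\varphi_0(\bY)=\begin{cases}\ip{\bY}{\bI}+\dfrac{\|\bY\|^2}{2a},&\|\bY\|_2\le a,\\[1ex]
+\infty,&\text{otherwise},\end{cases}
\qquad
\varphi_{\bP}(\bY)=\ip{\bY}{\bX_{\bP}}+\frac{\|\bY\|^2}{2}+c_0 .
\]
Let $F_0=\varphi_0^*$ and $F_{\bP}=(\max\{\varphi_0,\varphi_{\bP}\})^*$, where the
star denotes the convex conjugate. Both are conjugates of proper closed
$1$-strongly convex functions. They are therefore convex with $1$-Lipschitz
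gradients. Also $F_{\bP}\le F_0$ and $F_{\bP}\le\varphi_{\bP}^*$.

\emph{Step 1: the minimizer.} We have
$\varphi_{\bP}(\mathbf 0)-\varphi_0(\mathbf 0)=c_0>0$, and $\|\bX_{\bP}\|$ does not
depend on $\bP$. So there is $\rho>0$, independent of $\bP$, with
$\varphi_{\bP}(\bY)\ge\varphi_0(\bY)$ for $\|\bY\|\le\rho$. For
$\|\bX-\bX_{\bP}\|\le\rho$, the choice $\bY=\bX-\bX_{\bP}$ in the definition of
$F_{\bP}$ gives $F_{\bP}(\bX)\ge\varphi_{\bP}^*(\bX)$. Thus
\begin{equation}\label{eq:near}
F_{\bP}(\bX)=\tfrac12\|\bX-\bX_{\bP}\|^2-c_0\qquad\text{if }\|\bX-\bX_{\bP}\|\le\rho .
\end{equation}

\emph{Step 2: the base function on $\Mr$.} The supremum defining $F_0(\bX)$ is
attained at $\bG=\nabla F_0(\bX)$. This matrix is obtained from $\bX-\bI$ by
replacing each singular value $\sigma$ with $a\min\{\sigma,1\}$. Each $\sigma\le1$
contributes $a\sigma^2/2$ to $F_0(\bX)$, and each $\sigma\ge1$ contributes
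$a(\sigma-1/2)$. If $\bX\in\Mr$, then $\bX-\bI$ acts as $-\bI$ on $\ker\bX$, which
has dimension at least $r$. So at least $r$ singular values are at least one, and
\begin{equation}\label{eq:base}
F_0(\bX)\ge ar/2,\qquad \|\bG\|^2\ge a^2r,\qquad\|\bG\|_2\le a\qquad(\bX\in\Mr).
\end{equation}

\emph{Step 3: agreement.} For any $\bX\in\R^{d\times d}$, with $\bG=\nabla F_0(\bX)$,
define
\[
\omega_{\bP}(\bX)=\varphi_0(\bG)-\varphi_{\bP}(\bG)
=\frac{\varepsilon}{2a}\|\bG\|^2-\ip{\bG}{\bX_{\bP}-\bI}-c_0 .
\]
If $\omega_{\bP}(\bX)\ge0$, then
$F_{\bP}(\bX)\ge\ip{\bG}{\bX}-\varphi_0(\bG)=F_0(\bX)$, and so
$F_{\bP}(\bX)=F_0(\bX)$.

Fix $\bX\in\Mr$ and apply Lemma~\ref{lem:conc} with $\nu=\varepsilon/(4a)$. By
\eqref{eq:base}, with probability at least $1-e^{-\varepsilon^2rs/128}$,
\[
\omega_{\bP}(\bX)\ge\frac{\varepsilon}{4a}\|\bG\|^2-c_0\ge c_0 .
\]
Since $\nabla F_0$ is bounded and Lipschitz, $\omega_{\bP}$ is Lipschitz with a
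constant independent of $\bP$. Decrease $\rho$, independently of $\bX$ and $\bP$, so
that $\rho^2\le c_0$ and so that $\omega_{\bP}(\bX)\ge c_0$ implies
$\omega_{\bP}\ge0$ on the ball of radius $\rho$ about $\bX$. Then $F_{\bP}=F_0$ on
that ball.

\emph{Step 4: smoothing.} Let $f_0$ and $f_{\bP}$ be the convolutions of $F_0$ and
$F_{\bP}$ with one even $C^\infty$ probability density, supported in the ball of
radius $\rho/2$. Convexity and the Lipschitz bound on the gradient are preserved.
By \eqref{eq:near}, $f_{\bP}(\bX)=\frac12\|\bX-\bX_{\bP}\|^2-c_0+c_1$ near
$\bX_{\bP}$, with a constant $c_1\le\rho^2/8\le c_0$. This proves (i). Jensen's
inequality gives $f_0\ge F_0$, so (ii) follows from \eqref{eq:base}. Step 3 gives
(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling we may take $L=1$ and $R^2=4r^2/s$. Every $f_{\bP}$ then satisfies
Assumptions 1 and 2, and $ar/2=(1-\varepsilon)LR^2s/(8r)$.

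Fix the random seed of the method and run it on $f_0$. If the method is undefined
on some sequence of answers, let it choose $\mathbf 0$ there. The queries and the
output form at most $k+1$ points of $\Mr$, which do not depend on $\bP$. By
Lemma~\ref{lem:hard}(iii), with probability at least
$1-(k+1)e^{-\varepsilon^2rs/128}$ the function $f_{\bP}$ agrees with $f_0$ near all
of them. In that event, by induction on the queries, the run on $f_{\bP}$ is
identical. By (i) and (ii), its error is
$f_{\bP}(\widehat\bX)-f_{\bP}(\bX_{\bP})\ge f_0(\widehat\bX)\ge ar/2$.
Now average over the seed. By Fubini's theorem, some fixed $\bP$ gives the stated
probability.
\end{proof}

\subsection*{A.2\quad Analysis of Algorithm~\ref{alg:one}}

From now on $L=R=1$. Note that $\|\bM-\bX_*\|_*\le2\sqrt s$ for all $\bM\in\cK$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $r<3$, the bound follows from $\Delta(\mathbf 0)\le1/2$. Let $r\ge3$. The map
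$\Pi_{\cK}$ shrinks singular values and does not enlarge the column space. Hence the
columns of $\bX_j$, $\bZ_j$ and $\bY_{j+1}$ lie in the sum of the column spaces of
$\bD_1,\dots,\bD_j$, which has dimension at most $3pj$. Since $3pN\le r$, all
iterates lie in $\Mr$, and $r-\rank\bY_j\ge p$ for $j\le N$.

Let $\bG_j=\nabla f(\bY_j)$. By \eqref{eq:grad}, the three terms of $\bD_j$ are
rank-$p$ truncations of $\mathrm P_{\cU}\bG_j$,
$\mathrm P_{\cU}^\perp\bG_j\mathrm P_{\cV}$ and
$\mathrm P_{\cU}^\perp\bG_j\mathrm P_{\cV}^\perp$. These blocks sum to $\bG_j$. They
lie in three mutually orthogonal subspaces, each preserved by truncation. With
\eqref{eq:tail}, this gives
\[
\ip{\bG_j}{\bD_j}=\|\bD_j\|^2,\qquad\|\bG_j-\bD_j\|_2\le\sqrt{3/p}\,\|\bD_j\| .
\]
Smoothness yields $\Delta(\bX_j)\le\Delta(\bY_j)-\frac12\|\bD_j\|^2$. By convexity at
$\bY_j$ and $A_j\ge j^2/2$,
\[
A_j\Delta(\bX_j)-A_{j-1}\Delta(\bX_{j-1})\le
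j\ip{\bG_j}{\bZ_{j-1}-\bX_*}-\frac{j^2}{4}\|\bD_j\|^2 .
\]
We split the inner product. Non-expansiveness of $\Pi_{\cK}$, and the duality of the
spectral and nuclear norms, give respectively
\begin{align*}
j\ip{\bD_j}{\bZ_{j-1}-\bX_*}&\le
2\|\bZ_{j-1}-\bX_*\|^2-2\|\bZ_j-\bX_*\|^2+\frac{j^2}{8}\|\bD_j\|^2,\\
j\ip{\bG_j-\bD_j}{\bZ_{j-1}-\bX_*}&\le j\|\bD_j\|\sqrt{12s/p}
\le\frac{j^2}{8}\|\bD_j\|^2+\frac{24s}{p}.
\end{align*}
Summing over $j$, we get $A_N\Delta(\bX_N)\le2+24Ns/p$. Since $p\ge r/(6N)$,
\[
\Delta(\bX_N)\le\frac{4}{N(N+1)}+\frac{288\,s}{r}.
\]
The first term is at most $4/k^2$ if $N=k$, and at most $12/r$ if
$N=\lfloor r/3\rfloor$.
\end{proof}

\subsection*{A.3\quad Analysis of Algorithm~\ref{alg:two}}

Fix a phase $i$ and write $\bM=\bM_i$. Put $\Gamma_j=\ip{\bG_j}{\bY_j-\bX_*}$ and
\[
\bar\Gamma=\frac1{A_J}\sum_{j=1}^Jj\,\Gamma_j,\qquad
\bar g=\frac1{A_J}\sum_{j=1}^Jj\|\bG_j\|,\qquad t=\sqrt{\frac{s}{4r_0}} .
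\]
By \eqref{eq:tail}, $\|\bW_0-\bM\|\le t$.

\begin{lemma}\label{lem:phase}
Every $\bY_j$ lies in $\Mr$, and
\[
(1-\delta)\bar\Gamma\le t\bar g+\ip{\bar\bD+\bE'}{\bM-\bX_*}
-\frac{\delta A_J}{8}\|\bar\bD\|^2 .
\]
\end{lemma}

\begin{proof}
Let $T_j=\{\bZ:\mathrm P_{\cU_j}^\perp\bZ\mathrm P_{\cV_j}^\perp=\mathbf 0\}$. These
linear spaces increase with $j$, and their elements have rank at most
$\dim\cU_j+\dim\cV_j\le2(q+pJ)=4q$. By construction
$\bE_j=\mathrm P_{\cU_j}^\perp\bG_j\mathrm P_{\cV_j}^\perp$, so $\bD_j\in T_j$ and
$\bE_j\perp T_j$. By induction $\bX_j,\bY_j,\bW_j\in\bW_0+T_j$. Hence these matrices
have rank at most $r_0+4q=r$.

Since $H_p(\bN_j)=\mathrm P_{\cU_{j-1}}^\perp\bD_j\mathrm P_{\cV_{j-1}}^\perp$ and
$\ip{\bG_j}{\bD_j}=\|\bD_j\|^2$, inequality \eqref{eq:tail} and smoothness give
\begin{equation}\label{eq:step}
\|\bE_j\|_2\le\|\bD_j\|/\sqrt p,\qquad
\Delta(\bX_j)\le\Delta(\bY_j)-\tfrac12\|\bD_j\|^2 .
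\end{equation}
We have $j(\bY_j-\bW_{j-1})=\delta A_{j-1}(\bX_{j-1}-\bY_j)$. By convexity and
$A_{j-1}=A_j-j$,
\[
j\,\Gamma_j\le j\ip{\bG_j}{\bW_{j-1}-\bX_*}+\delta A_{j-1}\Delta(\bX_{j-1})
-\delta A_j\Delta(\bY_j)+\delta j\Delta(\bY_j).
\]
Apply \eqref{eq:step} to the third term on the right, and $\Delta(\bY_j)\le\Gamma_j$
to the fourth. Sum over $j$, using $A_j\ge j^2/2$ and $\Delta(\bX_J)\ge0$. With
$Q=\sum_jj^2\|\bD_j\|^2$, this gives
\[
(1-\delta)A_J\bar\Gamma\le\sum_jj\ip{\bG_j}{\bW_{j-1}-\bX_*}-\frac\delta4Q .
\]
Because $\bE_j\perp\bW_{j-1}-\bW_0$,
\[
\sum_jj\ip{\bG_j}{\bW_{j-1}-\bW_0}=-\frac\delta4\sum_{l<j}lj\ip{\bD_l}{\bD_j}
=\frac\delta8\big(Q-A_J^2\|\bar\bD\|^2\big).
\]
By \eqref{eq:step} and the Cauchy--Schwarz inequality,
$\|\bar\bE\|_2^2\le JQ/(pA_J^2)$, and therefore $Q/A_J\ge\frac q2\|\bar\bE\|_2^2$.
Combining these relations,
\[
(1-\delta)\bar\Gamma\le\ip{\bar\bD+\bar\bE}{\bW_0-\bX_*}
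-\frac{\delta A_J}{8}\|\bar\bD\|^2-\frac{\delta q}{16}\|\bar\bE\|_2^2 .
\]
Replacing $\bW_0$ by $\bM$ costs at most $t\bar g$. If $\bE'=\bar\bE$, we drop the
last term. Otherwise $\bE'=\mathbf 0$ and $\|\bar\bE\|_2>32\sqrt s/(\delta q)$, so
\[
\ip{\bar\bE}{\bM-\bX_*}\le2\sqrt s\,\|\bar\bE\|_2\le\frac{\delta q}{16}\|\bar\bE\|_2^2 .
\]
The claim follows in both cases.
\end{proof}

\begin{lemma}\label{lem:mirror}
The mirror step satisfies
\[
\ip{\bar\bD+\bE'}{\bM-\bX_*}\le\frac{\delta A_J}{8}\|\bar\bD\|^2+\delta\bar\Gamma
+\cB(\bX_*,\bM_i)-\cB(\bX_*,\bM_{i+1}).
\]
\end{lemma}

\begin{proof}
Write $\bM'=\bM_{i+1}$. The maximizer $\bZ=\nabla h(\bM)$ in \eqref{eq:psi} is
obtained from $\bM$ by replacing each singular value $\sigma$ with
$\min\{\sigma/(2\delta),b\}$. It is block diagonal for the decompositions
$\cU_0\oplus\cU_0^\perp$ and $\cV_0\oplus\cV_0^\perp$. By \eqref{eq:tail},
$\|\bM-H_q(\bM)\|_2\le\sqrt s/q$. Hence the second block of $\bZ$ equals
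$(\bM-H_q(\bM))/(2\delta)$ and has spectral norm at most $\sqrt s/(2\delta q)$.

The matrix $\bE'$ is supported on this second block, and
$\|\bE'\|_2\le32\sqrt s/(\delta q)$. Therefore $\|\bZ-\bE'\|_2\le b$ and
$2\delta\ip{\bE'}{\bZ}=\ip{\bE'}{\bM}$. It follows that
\begin{align*}
h(\bM')&\ge\ip{\bZ-\bE'}{\bM'}-\delta\|\bZ-\bE'\|^2\\
&=h(\bM)+\ip{\bZ}{\bM'-\bM}+\ip{\bE'}{\bM-\bM'}-\delta\|\bE'\|^2 .
\end{align*}
Also
$\ip{\bar\bD}{\bM-\bM'}\le\frac{\delta A_J}{8}\|\bar\bD\|^2
+\frac{2}{\delta A_J}\|\bM-\bM'\|^2$. Together these give
\[
\ip{\bar\bD+\bE'}{\bM-\bM'}\le\cB(\bM',\bM)+\frac{\delta A_J}{8}\|\bar\bD\|^2
+\delta\|\bE'\|^2 .
\]
The optimality condition for $\bM'$ gives
\[
\ip{\bar\bD+\bE'}{\bM'-\bX_*}\le\cB(\bX_*,\bM)-\cB(\bX_*,\bM')-\cB(\bM',\bM).
\]
Add the last two inequalities. Finally,
$\|\bE_j\|^2\le\|\bG_j\|^2\le\Gamma_j$ by \eqref{eq:basic}, so
$\|\bE'\|^2\le\bar\Gamma$ by Jensen's inequality.
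\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $u=r/s$ and $\delta=\varepsilon/20$.

\emph{Case 1: $\sqrt u\ge8/\delta$.} Run Algorithm~\ref{alg:two} with
\[
J=\lceil\sqrt u\,\rceil,\qquad p=\lfloor\delta r/(4J)\rfloor,\qquad
N=\lceil300/\delta^3\rceil .
\]
Since $\delta r/(4J)\ge\delta\sqrt u/8\ge1$, we have $p\ge1$,
$\delta r/8\le q\le\delta r/4$ and $r_0\ge(1-\delta)r$. The number of queries is
$NJ=\mathcal O(\varepsilon^{-3}\sqrt u)$. By Lemmas~\ref{lem:phase}
and~\ref{lem:mirror}, each phase satisfies
\[
(1-2\delta)\bar\Gamma-t\bar g\le\cB(\bX_*,\bM_i)-\cB(\bX_*,\bM_{i+1}).
\]
By \eqref{eq:basic}, each query satisfies
\[
(1-2\delta)\Gamma_j-t\|\bG_j\|
\ge(1-2\delta)\Big(\Delta(\bY_j)+\frac{\|\bG_j\|^2}{2}\Big)-t\|\bG_j\|
\ge(1-2\delta)\Delta(\widehat\bX)-\frac{t^2}{2(1-2\delta)} .
\]
Moreover
$\cB(\bX_*,\mathbf 0)=\psi(\bX_*)\le2/(\delta A_J)+b\sqrt s\le(4\delta+264)/(\delta^2u)$.
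Averaging over the phases and using $\delta\le1/20$, we obtain
\[
\Delta(\widehat\bX)\le\frac{s}{8r_0(1-2\delta)^2}+\frac{300}{\delta^2uN}
\le\frac{s}{8r}\Big(\frac1{1-5\delta}+8\delta\Big)\le(1+\varepsilon)\frac{s}{8r}.
\]

\emph{Case 2: $\sqrt u<8/\delta$.} Let
$N=\lceil u/\delta^2\rceil=\mathcal O(\varepsilon^{-3}\sqrt u)$. From
$\bM_1=\mathbf 0$, iterate
\[
\bG_i=\nabla f(H_r(\bM_i)),\qquad\bM_{i+1}=\Pi_{\cK}(\bM_i-\delta\bG_i)
\qquad(i=1,\dots,N),
\]
and output the best queried point. By \eqref{eq:tail}, \eqref{eq:basic} and
non-expansiveness of $\Pi_{\cK}$,
\[
\Delta(H_r(\bM_i))\le\frac{\|\bM_i-\bX_*\|^2-\|\bM_{i+1}-\bX_*\|^2}{2\delta}
+\sqrt{\frac{s}{4r}}\,\|\bG_i\|-\frac{1-\delta}{2}\|\bG_i\|^2 .
\]
The last two terms sum to at most $s/(8r(1-\delta))$. Averaging gives
\[
\Delta(\widehat\bX)\le\frac1{2\delta N}+\frac{s}{8r(1-\delta)}
\le\frac{s}{8r}\Big(4\delta+\frac1{1-\delta}\Big)\le(1+\varepsilon)\frac s{8r}.
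\qedhere
\]
\end{proof}

\subsection*{A.4\quad Analysis of Algorithm~\ref{alg:three}}

\begin{lemma}\label{lem:tilt}
At any step of Algorithm~\ref{alg:three} with $\bG_j\ne\mathbf 0$, we have
$\|\bt_j\|^2\le\beta$ and
\[
\int e^{\ip{\bt_j}{\bw}}\ell_j(\bw)\,d\pi_j(\bw)\le-\tau\,e^{\|\bt_j\|^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\int e^{\ip{\bt_j}{\bw}}d\pi_j(\bw)$, and let $\tilde\pi$ be the
probability measure with density $e^{\ip{\bt_j}{\bw}}/\zeta$ with respect to $\pi_j$.
Comparing the maximizer $\bt_j$ with $\bt=\mathbf 0$ gives
$\zeta\ge e^{\|\bt_j\|^2/2}$. The first-order condition says that $\tilde\pi$ has
mean $\bt_j$, so $\|\bt_j\|^2\le\beta$. The second-order condition says that the
covariance $\bC$ of $\tilde\pi$ satisfies $\bC\preceq\bI$. Hence
$\|\bC\|^2\le\tr\bC\le\beta$.

Let $\bC_l$ be the cross-covariance under $\tilde\pi$ of the $l$-th columns of $\bA$
and $\bB$. Then $\int\Phi\,d\tilde\pi-\Phi(\bt_j)=\gamma\sum_{l\le s}\bC_l$. The
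matrices $\bC_l$ and their transposes are disjoint blocks of $\bC$. Therefore
\[
\Big\|\int\Phi\,d\tilde\pi-\bX_j\Big\|^2\le\gamma^2s\sum_{l\le s}\|\bC_l\|^2
\le\frac{\gamma^2s\beta}{2}=\tau^2 .
\]
It follows that $\int\ell_j\,d\tilde\pi\le-\tau$. Multiply this by $\zeta$.
\end{proof}

Let $\bz$ be a standard Gaussian vector in the space of the factors $\bw$, and let
$\mathcal H$ be the Hilbert space of square-integrable functions of $\bz$. Put
\[
e_{\bw}(\bz)=\exp\big(\ip{\bw}{\bz}-\tfrac12\|\bw\|^2\big),\qquad
v_j=\int e_{\bw}\,d\pi_j(\bw)\in\mathcal H .
\]
For every polynomial $\phi$, the Gaussian shift formula gives
\begin{equation}\label{eq:shift}
\Ex\big[e_{\bw}(\bz)e_{\bw'}(\bz)\phi(\bz)\big]
=e^{\ip{\bw}{\bw'}}\,\Ex\,\phi(\bz+\bw+\bw').
\end{equation}
Taking $\phi=1$ shows that $\|v_j\|_{\mathcal H}^2$ is the quantity minimized in the
choice of $\pi_j$. In particular, $\|v_j\|_{\mathcal H}^2\le e^\beta$.

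\begin{lemma}\label{lem:progress}
If $\bG_j\ne\mathbf 0$ and $\cS_{j+1}$ is not empty, then
$\|v_{j+1}\|_{\mathcal H}^2\ge\|v_j\|_{\mathcal H}^2+1/8$.
\end{lemma}

\begin{proof}
Let $\chi(\bz)=e_{\bt_j}(\bz)\,\ell_j(\bz-\bt_j)$. Since $\Phi$ is bilinear in the two
factors, $\Ex\,\ell_j(\bz+\bw)=\ell_j(\bw)$. By \eqref{eq:shift},
\[
\ip{\chi}{e_{\bw}}_{\mathcal H}=e^{\ip{\bt_j}{\bw}}\ell_j(\bw),\qquad
\|\chi\|_{\mathcal H}^2=e^{\|\bt_j\|^2}\,\Ex\big[\ell_j(\bz+\bt_j)^2\big].
\]
Write $\bt_j=(\bA,\bB)$, $\bz=(\bZ_1,\bZ_2)$ and $\bN=\bG_j/\|\bG_j\|$. Then
\[
\ell_j(\bz+\bt_j)=-2\tau-\gamma\ip{\bN}{\bA\bZ_2^{\mathrm T}+\bZ_1\bB^{\mathrm T}
+\bZ_1\bZ_2^{\mathrm T}} .
\]
The three random terms are centred and uncorrelated, so
\[
\Ex\big[\ell_j(\bz+\bt_j)^2\big]
=4\tau^2+\gamma^2\big(\|\bN^{\mathrm T}\bA\|^2+\|\bN\bB\|^2+s\big)
\le4\tau^2+\gamma^2(\beta+s)\le8\tau^2 .
\]
Here we used $\gamma^2\beta=2\tau^2/s$, $\gamma^2s=2\tau^2/\beta$ and $s,\beta\ge1$.

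We have $\ip{\chi}{v_{j+1}}_{\mathcal H}\ge0$, because $\ell_j\ge0$ on $\cS_{j+1}$.
Lemma~\ref{lem:tilt} gives $\ip{\chi}{v_j}_{\mathcal H}\le-\tau e^{\|\bt_j\|^2/2}$.
By the Cauchy--Schwarz inequality, $\|v_{j+1}-v_j\|_{\mathcal H}^2\ge1/8$. Finally,
$v_j$ is the element of least norm in the convex set of all mixtures of the
$e_{\bw}$ with $\bw\in\cS_j$. This set contains $v_{j+1}$. Hence
$\|v_{j+1}\|_{\mathcal H}^2\ge\|v_j\|_{\mathcal H}^2+\|v_{j+1}-v_j\|_{\mathcal H}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Every query $\Phi(\bt_j)$ has rank at most $s$. Splitting the singular values of
$\bX_*/\gamma$ evenly between two factors gives $\bX_*=\Phi(\bw_*)$ with
$\|\bw_*\|^2=2\|\bX_*\|_*/\gamma\le\beta$. So $\bw_*\in\cS_1$.

Suppose that every queried point has $\Delta(\bX_j)>2\tau^2=4s^2/\beta$. Then
$\bG_j\ne\mathbf 0$, and by \eqref{eq:basic},
\[
\ip{\bG_j}{\bX_j-\bX_*}\ge2\tau^2+\tfrac12\|\bG_j\|^2\ge2\tau\|\bG_j\| .
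\]
Thus $\ell_j(\bw_*)\ge0$ at every step. The loop therefore runs $k$ times and
$\cS_{k+1}$ is not empty. Define $\pi_{k+1}$ and $v_{k+1}$ by the same rule as
before. Lemma~\ref{lem:progress} gives
\[
e^\beta\ge\|v_{k+1}\|_{\mathcal H}^2\ge\|v_1\|_{\mathcal H}^2+k/8>k/8=e^\beta ,
\]
which is a contradiction.
\end{proof}

\subsection*{A.5\quad The Minimax Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} If $\log k\le rs+5$, then $s/r\le7s^2/(rs+\log k)$, and
Theorem~\ref{thm:one} applies. Otherwise $\log k>6$, so $k\ge22$ and
$\log(k/8)\ge\frac12\log k\ge\frac14(rs+\log k)$. Then Theorem~\ref{thm:three}
applies.

\emph{Lower bound.} We use the following classical result \cite{NY,Drori}. There is
an absolute constant $c'>0$ such that, for every $k$, all sufficiently large $m$,
and every deterministic method using $k$ values and gradients on $\R^m$, some convex
function with $1$-Lipschitz gradient and a minimizer of norm at most one forces an
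error of at least $c'/k^2$. Every $m\times1$ matrix has rank at most one, so
$\mathcal E(k,r,s)\ge c'/k^2$.

Next let $r'=\max\{r,\lceil512\log(2k+2)/s\rceil\}$. A method on $\Mr$ is also a
method on $\mathcal M_{\le r'}$. Apply Theorem~\ref{thm:lower} with $r'$ in place of
$r$ and with $\varepsilon=1/2$. It gives an error of at least $s/(16r')$ with
probability at least $1/2$, and hence with certainty for a deterministic method.
Since $r's=\mathcal O(rs+\log k)$, we get
$\mathcal E(k,r,s)\ge c''s^2/(rs+\log k)$ for an absolute constant $c''>0$. The
average of the two lower bounds has the required form.

\emph{The exact constant.} Fix $\varepsilon\in(0,1)$. Since $k^2s/r\to\infty$,
Theorem~\ref{thm:two} eventually gives $\mathcal E\le(1+\varepsilon)s/(8r)$. The same
condition forces $k\to\infty$, so $\log(k+1)/(rs)\to0$. Eventually the probability
in Theorem~\ref{thm:lower} is therefore positive, and
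$\mathcal E\ge(1-\varepsilon)s/(8r)$. Since $\varepsilon$ was arbitrary, the proof is
complete.
\end{proof}

\end{document}
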